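\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Neighbor Explosion in ReLU Graph Convolutional Networks Is Exponential in the Fourth Root of the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a graph convolutional network (GCN) can be estimated by sampling neighbors, at a cost independent of the size of the graph. The published guarantees are exponential in the depth $d$, and Sato, Yamada and Kashima left the optimal cost open beyond one layer. In this work, we show that for ReLU networks of unrestricted width, with the error measured against the product of the spectral norms, the optimal number of queries is $\exp(d^{1/4+o(1)})$. For every nondecreasing $1$-Lipschitz activation vanishing at zero, we give an algorithm that reaches accuracy $\varepsilon$ with $\varepsilon^{-2}\exp(O(d^{1/4}\ln^{3/4}(d/\varepsilon)\ln d))$ queries. We also prove that every adaptive algorithm needs $\exp(\Omega(d^{1/4}\ln^{3/4}(1/\varepsilon)))$ queries for some very wide ReLU network with mean aggregation, even if it knows the graph. The algorithm measures sampling errors in a way that resembles the sensitivity-matrix approach in generalization analysis. The graph enters through the propagated all-ones vector, and a sensitivity matrix that couples adjacent layers turns the forward pass into a fixed-point problem that can be solved in about $d^{1/4}$ rounds of aggregation.
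\end{abstract}

\section{Introduction}
The embedding of a node in a graph convolutional network \cite{kipf} depends on every node within a number of hops equal to the number of layers. On a large graph, this neighborhood is too big to read. The usual remedy is to sample a few neighbors of each visited node \cite{sage}. This removes the dependence on the graph size, but the sampled tree still grows by a constant factor per layer, an effect known as \emph{neighbor explosion}.

For a linear network the explosion is avoidable, since one random walk gives an unbiased estimate of the output. With a nonlinear activation, the sampling noise of one layer becomes bias in the next, and it appears necessary to average the noise out at every layer. We determine how much of this branching is really needed.

\subsection{Related Works}
Layer-wise sampling \cite{fastgcn,ladies} and historical activations \cite{vrgcn} reduce the cost in practice. As discussed in \cite{sato}, these methods either come without a bound on the output error or require a pass over the whole graph. Sato, Yamada and Kashima \cite{sato} formulated the problem in terms of query complexity. They proved that neighbor sampling approximates a network with $k$ convolutional layers using $\tilde O(\varepsilon^{-2k})$ queries, showed that this is optimal for $k=1$, and stated optimality for $k\ge2$ as an open problem.

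A GCN with mean aggregation is a vector-valued, repeatedly nested expectation \cite{rainforth}. For a fixed number of nestings, multilevel Monte Carlo methods reach a cost close to $\varepsilon^{-2}$ under various assumptions \cite{syed,sun,sen}. They do not remove the exponential dependence on the depth, a limitation noted in \cite{syed}. Polynomial dependence is known for scalar nonlinearities within $O(1/d)$ of the identity in Lipschitz norm \cite{beck}, and for optimal stopping at fixed accuracy \cite{goldberg}. Neither case includes ReLU networks. For these networks we know of no published upper bound that is subexponential in the depth and independent of the graph size, and no published lower bound that is superpolynomial in the depth.

We use several established tools. Evaluating the iterates of a global method recursively, so that the cost is exponential in the number of iterations rather than in the horizon, appears in \cite{goldberg,zhang}. Separating a problem on one sample path from the constraints that link paths is the principle of progressive hedging \cite{rw}. Our iteration is Peaceman--Rachford splitting \cite{lm}. Its rate for strongly monotone cocoercive operators is due to \cite{giselsson}, and it was applied to ReLU equilibrium networks in \cite{winston}. We simulate it by a multilevel Picard scheme \cite{ehjk,gjw}. The lower bound draws on secret sharing along trees \cite{mossel}, and on the fact, familiar from the quantum Zeno effect, that many small projections can turn a vector with little loss of length \cite{av}. Everything we need from these tools is proved below.

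\subsection{Motivation and Contributions}
\textbf{Motivation.}
A related construction appears in Yi's PAC-Bayesian analysis of GCNs \cite{yi}. There, the effect of a perturbation $\bm u$ on the output is dominated by a quadratic form $\|\bm A\bm u\|_2^2$, where the \emph{sensitivity matrix} $\bm A$ is open to design, and the noise is then shaped to fit $\bm A$. Pulling the mean readout back through the layers makes the graph appear through $\|\bm L^{d-1}\bm1\|_2/\sqrt n$ instead of an operator norm. Neighbor sampling also perturbs every layer, and we measure and correct sampling errors in a designed geometry. The matrices in \cite{yi} are block diagonal across layers, and it is remarked there that this may cost tightness. For sampling, the coupling between layers is what produces the exponent $1/4$. We borrow the term sensitivity matrix and the topological factor of \cite{yi}, but none of its bounds.

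\textbf{Contributions.}
\begin{itemize}
\item \textbf{A subexponential algorithm.} We estimate node-level and graph-level outputs with $\exp(\tilde O(d^{1/4}))$ queries at any inverse-polynomial accuracy. The bound is independent of the widths, the degrees and the number of nodes.
\item \textbf{A lower bound with the same exponent.} We construct ReLU networks with spectral norms at most one, on simple undirected graphs, that require $\exp(\Omega(d^{1/4}))$ queries. For $\varepsilon\le1/d$, the two bounds determine the logarithm of the optimal query complexity up to a factor $O(\ln d)$.
\end{itemize}

Section II describes the model and the framework, and Section III states the bounds. Section IV proves them, using four lemmas from the Appendix. Section V concludes.

\textbf{Notation.}
Vectors and matrices are in bold. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\bm X\|_{2,\infty}$ for the largest row norm, $\bm e_j$ for a standard basis vector, and $\otimes$ for the Kronecker product. For a random vector, $\|\bm a\|_{L^2}^2=\E\|\bm a\|_2^2$. A matrix of spectral norm at most one is called a \emph{contraction}. The letters $c$ and $C$ without subscripts denote positive absolute constants.

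\section{Preliminaries}
Consider a simple undirected graph with $n$ nodes and adjacency matrix $\bm A_G$. Let $\tilde D_v$ be the degree of $v$ plus one, and $\tilde{\bm D}=\mathrm{diag}(\tilde D_v)$. The features $\bm H_0=\bm X$ satisfy $\|\bm X\|_{2,\infty}\le B$. A GCN of depth $d\ge2$ with weights $\bm W_l\in\R^{h_{l-1}\times h_l}$ computes
\begin{align}
\text{Conv: }&\quad \bm H_l=\phi(\bm L\bm H_{l-1}\bm W_l),\qquad 1\le l<d,\\
\text{Readout: }&\quad \bm f^T=\bm\mu^T\bm H_{d-1}\bm W_d .
\end{align}
The readout is \emph{graph-level} if $\bm\mu=\bm1/n$ and \emph{node-level} if $\bm\mu=\bm e_v$. The element-wise activation $\phi$ is nondecreasing and $1$-Lipschitz with $\phi(0)=0$, as are ReLU, leaky ReLU and tanh. The propagation matrix $\bm L$ has nonnegative entries and no zero row.

Fix a vector $\bm r_0$ with positive entries and put $\bm r_l=\bm L^l\bm r_0$. The \emph{readout walk} $\omega=(v_{d-1},\dots,v_0)$ starts from $v_{d-1}\sim\bm\mu$ and moves from $v_l=v$ to $v_{l-1}=u$ with probability
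\begin{equation}\label{eq:walk}
p_l(v,u)=\bm L_{vu}\,r_{l-1}(u)/r_l(v).
\end{equation}
The \emph{topological factor} $\Gamma$ and the \emph{output scale} $\Lambda$ are defined by
\begin{equation}
\Gamma^2=\E\,\frac{r_{d-1}(v_{d-1})^2}{r_0(v_0)^2},\qquad
\Lambda=B\,\Gamma\prod_{l=1}^d\|\bm W_l\|_2 .
\end{equation}
An algorithm knows the weights. One \emph{query} draws a node from $\bm\mu$ or from $p_l(v,\cdot)$, reads a value $r_l(v)$, or reads a row of $\bm X$.

\textbf{Random walk GCN} \cite{sage}. Here $\bm L=\tilde{\bm D}^{-1}(\bm I+\bm A_G)$, which is mean aggregation. Taking $\bm r_0=\bm1$ gives $\bm r_l=\bm1$ and $\Gamma=1$. The walk moves to a uniform node of the closed neighborhood. A step costs one degree query and at most one neighbor query in the model of \cite{sato}.

\textbf{Vanilla GCN} \cite{kipf}. Here $\bm L=\tilde{\bm D}^{-1/2}(\bm I+\bm A_G)\tilde{\bm D}^{-1/2}$. Taking $\bm r_0=\tilde{\bm D}^{1/2}\bm1$ gives $\bm r_l=\bm r_0$ and the same walk. Its $(d-1)$-step kernel satisfies $\tilde D_v\,p^{(d-1)}(v,u)=\tilde D_u\,p^{(d-1)}(u,v)$. Hence $\Gamma^2=\frac1n\sum_{u,v}p^{(d-1)}(u,v)=1$ at the graph level, however irregular the graph is.

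\textbf{General propagation.} For any other $\bm L$, such as sum aggregation, take $\bm r_0=\bm1$. At the graph level, $\Gamma=\|\bm L^{d-1}\bm1\|_2/\sqrt n$ is then the factor in \cite{yi}. In this case the queries presuppose the vectors $\bm L^l\bm1$, which are computed once per graph and serve for all weights and features.

\subsection{Sampling-based Bounds}
Neighbor sampling replaces each aggregation by an average over a few sampled neighbors, each evaluated recursively. With the $\tilde O(\varepsilon^{-2})$ neighbors per layer used in \cite{sato}, the cost is $\exp(\tilde\Theta(d\ln(1/\varepsilon)))$. Even two neighbors per layer cost $2^{d-1}$ queries.

\subsection{A Sensitivity Framework for Sampling}
To avoid branching at every layer, we proceed in three steps.
\subsubsection{Pull back the readout} Along the readout walk, the forward pass becomes a chain of conditional expectations.
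\subsubsection{Design the sensitivity matrix} We choose $\bm A$ so that $\|\bm A\bm y\|_2$ dominates the error of every layer, where $\bm y$ stacks the errors of all layers. In this norm, the activations can be resolved on a single walk by a nonexpansive map, and the aggregations by a strictly contractive linear map.
\subsubsection{Simulate the iteration locally} Each round of the two maps multiplies the number of walks by a polynomial in $d$. The cost is therefore exponential only in the number of rounds.

\section{Query Complexity Bounds}
\begin{theorem}\label{thm:upper}
Consider any GCN as in Section II, with either readout, and let $0<\varepsilon\le1/2$. There is a randomized algorithm that returns $\hat{\bm f}$ with $\E\|\hat{\bm f}-\bm f\|_2^2\le\varepsilon^2\Lambda^2$ and always makes at most
\begin{equation}
\varepsilon^{-2}\exp\!\Big(C\,d^{1/4}\ln^{3/4}(d/\varepsilon)\,\ln d\Big)
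\end{equation}
queries.
\end{theorem}
\begin{proof}
See Section \ref{sec:upper}.
\end{proof}

\begin{remark}\upshape
The theorem counts queries, but the remaining work per walk is polynomial in the depth, the widths and the number of digits carried. It consists of matrix--vector products and the fixed-point iteration of Lemma \ref{lem:solve}. The constants are large, so the statement concerns growth with $d$ and is not a recommendation for shallow networks.
\end{remark}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\varepsilon\le1/10$, and fix either readout. There are a simple undirected graph and a random walk GCN of depth $d$, with ReLU activations, scalar output and $\|\bm W_l\|_2\le1$, with the following property. Suppose that a randomized adaptive algorithm knows the graph and the weights, and estimates the output within $\varepsilon$ with probability at least $2/3$ whenever $\|\bm X\|_{2,\infty}\le1$. Then in the worst case it reads at least
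\begin{equation}\label{eq:lower}
c\,\max\Big\{\varepsilon^{-2},\ 2^{\,d^{1/4}\ln^{3/4}(1/\varepsilon)/32}\Big\}
\end{equation}
rows of $\bm X$.
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

\begin{remark}\upshape
Let $Q(d,\varepsilon)$ be the optimal number of queries for the task in Theorem \ref{thm:lower}, in the worst case over all such graphs and networks. Theorem \ref{thm:upper} applies to it by Markov's inequality, and we obtain three conclusions.
\begin{itemize}
\item For constant or inverse-polynomial accuracy, $Q(d,\varepsilon)=\exp(d^{1/4+o(1)})$.
\item For $\varepsilon\le\min\{1/d,1/10\}$, the quantity $\ln Q(d,\varepsilon)$ equals $\ln(1/\varepsilon)+d^{1/4}\ln^{3/4}(1/\varepsilon)$ up to a factor $O(\ln d)$ and an additive constant.
\item For fixed $d$, we have $Q(d,\varepsilon)=\varepsilon^{-2-o(1)}$. Thus the rate in \cite{sato} is not optimal for any $k\ge2$. This last conclusion uses only the standard multilevel argument, and parallels the scalar results in \cite{syed,sun}.
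\end{itemize}
The normalization by spectral norms is necessary. Take $\varepsilon=2^{-d}/10$ in Theorem \ref{thm:lower} and double every weight matrix. Then networks with $\|\bm W_l\|_2\le2$ need $2^{\Omega(d)}$ queries for absolute accuracy $1/10$.
\end{remark}

\begin{remark}\upshape
The widths of the hard networks grow as a tower of exponentials in the exponent of \eqref{eq:lower}. Theorem \ref{thm:lower} therefore identifies the best width-independent exponent. It does not exclude better bounds for narrow networks.
\end{remark}

\section{Proofs}
\subsection{Tridiagonal Design and Proof of Theorem \ref{thm:upper}}\label{sec:upper}
We may assume that no $\bm W_l$ is zero. Fix a damping factor $\gamma\in(0,1)$, to be chosen at the end, and put $\tau=1-\gamma^2$ and $b=B\Gamma$.

\subsubsection{Walk representation}
Let $\bm h_l(v)$ be row $v$ of $\bm H_l$, written as a column. Set $\bm V_l=\gamma\bm W_l^T/\|\bm W_l\|_2$ and
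\begin{equation}
c_l=\frac{\gamma^l}{\prod_{k\le l}\|\bm W_k\|_2}\cdot\frac{r_{d-1}(v_{d-1})}{r_l(v_l)},\qquad
\bm y_l^*=c_l\,\bm h_l(v_l)\quad(0\le l<d),\qquad
\bm y_d^*=\frac{\gamma^d\bm f}{\prod_{k\le d}\|\bm W_k\|_2}.
\end{equation}
It suffices to find an estimate $\hat{\bm y}_d$ such that
\begin{equation}\label{eq:goal}
\E\|\hat{\bm y}_d-\bm y_d^*\|_2^2\le\varepsilon^2\gamma^{2d}b^2 .
\end{equation}

For functions of $\omega$, let $\sE_l$ be the conditional expectation given $(v_{d-1},\dots,v_l)$. Thus $\sE_0$ is the identity and $\sE_d=\E$. Put $\sE_{d+1}=0$. The martingale differences $\sD_k=\sE_{k-1}-\sE_k$, $1\le k\le d+1$, are mutually orthogonal projections in $L^2$ and sum to the identity. They commute with every deterministic matrix.

Define $\phi_l(\bm z)=c_l\phi(\bm z/c_l)$ for $1\le l<d$. Let $\phi_d$ be the identity, and let $\phi_0$ be the constant map with value $\bm y_0^*$. By \eqref{eq:walk}, for $1\le l<d$,
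\begin{equation}
\bm V_l\sE_l\bm y_{l-1}^*=c_l\,\bm W_l^T\sum_u\bm L_{v_lu}\,\bm h_{l-1}(u).
\end{equation}
Together with the readout, this gives
\begin{equation}\label{eq:nested}
\bm y_l^*=\phi_l(\bm V_l\sE_l\bm y_{l-1}^*),\qquad 1\le l\le d.
\end{equation}
We have $\|\bm y_0^*\|_{L^2}\le b$. Since $\phi_l(\bm0)=\bm0$ for $l\ge1$, it follows that $\|\bm y_l^*\|_{L^2}\le\gamma^lb$. The stacked vector $\bm y^*=(\bm y_0^*,\dots,\bm y_d^*)$ therefore satisfies
\begin{equation}\label{eq:ynorm}
\|\bm y^*\|_{L^2}^2\le b^2/\tau .
\end{equation}

On stacked vectors, define the shift $\bm S$ by $(\bm S\bm y)_0=\bm0$ and $(\bm S\bm y)_l=\bm V_l\bm y_{l-1}$. It is deterministic because the weights are shared across nodes, and $\|\bm S\|_2\le\gamma$. Let $\bm P_k$ be the coordinate projection onto block $k$, with $\bm P_{d+1}=\bm0$. Let $\Phi_\omega$ apply $\phi_l$ to block $l$. Because $\sE_{l-1}\bm y_{l-1}^*=\bm y_{l-1}^*$, we have $\sE_l\bm y_{l-1}^*=\bm y_{l-1}^*-\sD_l\bm y_{l-1}^*$. So \eqref{eq:nested} reads
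\begin{equation}\label{eq:stack}
\bm y^*=\Phi_\omega(\bm z^*),\qquad
\bm z^*=\sum_{k=1}^{d+1}(\bm I-\bm P_k)\bm S\,\sD_k\bm y^* .
\end{equation}
The map $\Phi_\omega$ is known after $O(d)$ queries along $\omega$. It acts on each coordinate by a nondecreasing $1$-Lipschitz function.

\subsubsection{Sensitivity matrix and perturbation bound}
Split $\bm I-\bm S=\bm A^2+\bm K$ into its symmetric and skew parts, that is,
\begin{equation}
\bm A=\Big(\bm I-\tfrac12(\bm S+\bm S^T)\Big)^{1/2},\qquad \bm K=\tfrac12(\bm S^T-\bm S).
\end{equation}
The matrix $\bm A$ is positive definite, and $\bm A^T\bm A$ is block tridiagonal. For a stacked vector $\bm y$, put $\bm u=\bm y-\bm S\bm y$. Then
\begin{equation}\label{eq:energy}
2\|\bm A\bm y\|_2^2=\|\bm u\|_2^2+\|\bm y\|_2^2-\|\bm S\bm y\|_2^2\ \ge\ \|\bm u\|_2^2+\tau\|\bm y\|_2^2 .
\end{equation}
With $\bm y_{-1}=\bm0$, every block satisfies
\begin{equation}
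\|\bm y_l\|_2^2-\|\bm y_{l-1}\|_2^2\le\|\bm y_l\|_2^2-\|\bm y_l-\bm u_l\|_2^2\le2\ip{\bm y_l}{\bm u_l}.
\end{equation}
Summing over $l\le k$ and using \eqref{eq:energy} yields the perturbation bound
\begin{equation}\label{eq:pert}
\|\bm y_k\|_2^2\le2\|\bm y\|_2\|\bm u\|_2\le2\tau^{-1/2}\|\bm A\bm y\|_2^2,\qquad 0\le k\le d.
\end{equation}
Equivalently, $\|\bm A^{-1}\bm P_k\|_2^2=\|\bm P_k\bm A^{-1}\|_2^2\le2\tau^{-1/2}$. The diagonal term of \eqref{eq:energy} alone would give only $2\tau^{-1}$ here.

\subsubsection{Fixed-point equation}
Put $\eta=\tau^{1/4}/4$ and $\bm N_k=\bm I+\bm A^{-1}\bm P_k\bm S\bm A^{-1}$ for $1\le k\le d+1$. Let $\bm w=\bm A\bm y$ and $\bm p=\bm P_k\bm S\bm y$. Then $\ip{\bm y}{\bm p}=\|\bm p\|_2^2+\ip{\bm u}{\bm p}$. Using $|\ip{\bm u}{\bm p}|\le\frac13\|\bm u\|_2^2+\frac34\|\bm p\|_2^2$ and $\|\bm u\|_2^2\le2\|\bm w\|_2^2$, we get
\begin{equation}\label{eq:mono}
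\ip{\bm w}{\bm N_k\bm w}=\|\bm w\|_2^2+\ip{\bm y}{\bm p}\ \ge\ \tfrac13\|\bm w\|_2^2+\tfrac14\|\bm p\|_2^2 .
\end{equation}
Since $\bm N_k\bm w=\bm w+\bm A^{-1}\bm P_k\bm p$, the bounds \eqref{eq:pert} and \eqref{eq:mono} give
\begin{equation}\label{eq:coco}
\|\bm N_k\bm w\|_2^2\le2\|\bm w\|_2^2+4\tau^{-1/2}\|\bm p\|_2^2\le\eta^{-2}\ip{\bm w}{\bm N_k\bm w}.
\end{equation}
Hence $\|\bm w\|_2^2+\eta^2\|\bm N_k\bm w\|_2^2\le4\ip{\bm w}{\bm N_k\bm w}$. Expanding $\|(\bm I\pm\eta\bm N_k)\bm w\|_2^2$ now shows that
\begin{equation}\label{eq:cayley}
\bm M_k=(\bm I-\eta\bm N_k)(\bm I+\eta\bm N_k)^{-1}
\quad\text{satisfies}\quad
\|\bm M_k\|_2^2\le\frac{1-\eta/2}{1+\eta/2}\le1-\frac\eta2 .
\end{equation}
The inverse exists by \eqref{eq:mono}.

Next we treat the activations. For a fixed walk $\omega$, define
\begin{equation}\label{eq:wg}
\bm w(\bm z)=\bm A\Phi_\omega(\bm z),\qquad
\bm g(\bm z)=\bm A^{-1}\big(\bm K\Phi_\omega(\bm z)+\bm z-\Phi_\omega(\bm z)\big).
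\end{equation}
By Lemma \ref{lem:solve}, for every $\bm a$ there is a unique $\bm z$ with $\bm w(\bm z)+\eta\bm g(\bm z)=\bm a$. For this $\bm z$, set
\begin{equation}\label{eq:RJ}
R_\omega(\bm a)=\bm w(\bm z)-\eta\bm g(\bm z),\qquad Y_\omega(\bm a)=\Phi_\omega(\bm z).
\end{equation}
The same lemma shows that $R_\omega$ and $\bm AY_\omega$ are $1$-Lipschitz. Evaluating them requires no queries outside $\omega$.

Let $\bm w^*=\bm A\bm y^*$ and $\mathcal N=\sum_k\bm N_k\sD_k$. From \eqref{eq:stack},
\begin{equation}
\bm y^*-\bm z^*=\sum_k(\bm A^2+\bm K+\bm P_k\bm S)\sD_k\bm y^*=\bm K\bm y^*+\bm A\,\mathcal N\bm w^*,
\end{equation}
so $\bm g(\bm z^*)=-\mathcal N\bm w^*$. Therefore the random vector $\bm a^*=(\bm I-\eta\mathcal N)\bm w^*$ satisfies $Y_\omega(\bm a^*)=\bm y^*$ and $R_\omega(\bm a^*)=(\bm I+\eta\mathcal N)\bm w^*$. By the definition of $\bm M_k$,
\begin{equation}\label{eq:fixed}
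\bm a^*=\sum_{k=1}^{d+1}\bm M_k\sD_k\big[R_\omega(\bm a^*)\big].
\end{equation}
Moreover, $\|\bm N_k\|_2\le\eta^{-2}$ by \eqref{eq:coco}, and $\|\bm A\|_2^2\le2$. With \eqref{eq:ynorm}, this gives
\begin{equation}\label{eq:start}
\|R_\omega(\bm a^*)\|_{L^2}\le(1+\eta^{-1})\sqrt{2/\tau}\;b\le8b/\tau .
\end{equation}

\subsubsection{Query bounds}
Let $\lambda=\ln(d/\varepsilon)$, so that $\lambda\ge\ln4$.

\textbf{Deep case, $\lambda\le d$.}
Choose $\tau=\lambda/(2d)\le1/2$. Then $\gamma^{2d}=(1-\tau)^d\ge e^{-\lambda}$ and $\tau^{-1}\le2d$. Apply Lemma \ref{lem:mlp} to \eqref{eq:fixed} with $\rho^2=1-\eta/2$, $q=1-\eta/4$ and $N=\lceil36\lambda/\eta\rceil$, so that $q^N\le e^{-9\lambda}$. Let $\hat{\bm y}_d$ be the last block of $Y_\omega(\hat{\bm a}_N)$. By \eqref{eq:pert}, the Lipschitz property of $\bm AY_\omega$, and \eqref{eq:start},
\begin{equation}
\E\|\hat{\bm y}_d-\bm y_d^*\|_2^2\le2\tau^{-1/2}\,q^N\,\frac{64b^2}{\tau^2}\le1024\,d^3e^{-9\lambda}b^2\le\varepsilon^2e^{-\lambda}b^2 .
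\end{equation}
The last step uses $e^{5\lambda}\ge1024$ and $d^3e^{-3\lambda}=\varepsilon^3$. Thus \eqref{eq:goal} holds. The parameters of the lemma are $N=O(d^{1/4}\lambda^{3/4})$ and $m=O(d^3)$. The number of queries is $O(d)(4m)^N=\exp(O(d^{1/4}\lambda^{3/4}\ln d))$.

\textbf{High-accuracy case, $\lambda>d$.}
Here damping alone suffices. Let $s=\sqrt{\lambda/d}>1$ and $\gamma=e^{-s}$. Equation \eqref{eq:stack} already has the form \eqref{eq:fixed}, with $\bm z^*$, $\Phi_\omega$ and $(\bm I-\bm P_k)\bm S$ in place of $\bm a^*$, $R_\omega$ and $\bm M_k$. Apply Lemma \ref{lem:mlp} with $\rho=\gamma$, with $q=2\gamma^2\le e^{-s}$, and with the least $N$ such that $2q^N\le\varepsilon^2\gamma^{2d}$. Since $\|\bm y^*\|_{L^2}^2\le2b^2$, the last block of $\Phi_\omega(\hat{\bm a}_N)$ satisfies \eqref{eq:goal}. We have
\begin{equation}
N=O(\lambda/s+d)=O(\sqrt{d\lambda}),\qquad m=O(d^2/q),\qquad q^{-N}\le\varepsilon^{-2}e^{2s(d+1)}.
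\end{equation}
The number of queries is therefore $\varepsilon^{-2}\exp(O(\sqrt{d\lambda}\,\ln d))$. In this case $\sqrt{d\lambda}\le d^{1/4}\lambda^{3/4}$, which completes the proof. \hfill$\square$

\subsection{Masking Design and Proof of Theorem \ref{thm:lower}}\label{sec:lower}
On a complete graph with all weights equal to the scalar $1$ and features in $\{0,1\}$, both readouts equal the mean feature. For $n$ large enough, estimating the mean of $n$ bits within $\varepsilon\le1/10$ with probability $2/3$ requires $\Omega(\varepsilon^{-2})$ queries \cite{ceg}. This gives the first term of \eqref{eq:lower}.

For the second term, now write $\lambda=\ln(1/\varepsilon)$, and set
\begin{equation}
x=(d/\lambda)^{1/4},\qquad t=\lfloor\lambda x/32\rfloor,\qquad T=\lfloor x\rfloor+1,\qquad\Delta=12d .
\end{equation}
If $\lambda>d$ or $t=0$, the first term of \eqref{eq:lower} is the larger one. So assume $x\ge1$ and $t\ge1$, whence $T\ge2$ and $x<T\le2x$. We show that $2^t$ feature queries are necessary. The network consists of $t$ stages. Each stage decodes a secret that is independent of any single one of its inputs, and loses only an $O(1/T)$ fraction of the signal.

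\subsubsection{ReLU blocks}
A \emph{block of depth $p$} is a map $\bm x\mapsto\bm U_p\phi(\bm U_{p-1}\cdots\phi(\bm U_0\bm x))$, where $\phi$ is ReLU and every $\bm U_i$ is a contraction. Blocks are positively homogeneous. Depths add under composition, and a direct sum of blocks of depth $p$ is a block of depth $p$.

Let $\cJ$ be a finite set and $j\in\cJ$. Define $\bm\psi_j^{\theta,\alpha}$ as the tensor product, over $i\in\cJ$, of the unit vector $(\cos\alpha,\sin\alpha)$ for $i=j$ and the unit vectors $(\sin\theta,\cos\theta)$ for $i\ne j$. Its coordinates are indexed by subsets $\cS\subseteq\cJ$, where $i\in\cS$ selects the first entry of factor $i$. Write $\bm\psi_j^\theta=\bm\psi_j^{\theta,0}$. For $j\ne j'$,
\begin{equation}
\ip{\bm\psi_j^{\theta,\alpha}}{\bm\psi_{j'}^{\theta,\alpha}}=\sin^2(\theta+\alpha).
\end{equation}
We use three properties of these unit vectors.
\begin{enumerate}
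\item[(P1)] The families $(\bm\psi_j^{\theta,\alpha})_j$ and $(\bm\psi_j^{\theta+\alpha})_j$ have the same Gram matrix. Hence a single contraction maps the second family onto the first.
\item[(P2)] Let $0\le\theta\le\pi/2$ and $|\alpha|\le\pi/2$. On the coordinates $\cS\ni j$, the vector $\bm\psi_j^{\theta,\alpha}$ equals $\cos\alpha\,\bm\psi_j^\theta$ and is nonnegative. On the other coordinates, $\bm\psi_j^\theta$ vanishes and the entries of $\bm\psi_j^{\theta,\alpha}$ are nonnegative multiples of $\sin\alpha$.
\item[(P3)] The vectors $\bm\psi_j^0$ are orthonormal, and $\bm\psi_j^{\pi/2}$ does not depend on $j$.
\end{enumerate}

\subsubsection{One stage}
A \emph{mask} is an element $o=(o_{\cS})_{\cS\subseteq\cJ}$ of the group $\cM=\Z_\Delta^{2^{|\cJ|}}$. For $s\in\Z_\Delta$, let $o\oplus_js$ be obtained by adding $s$ to every entry $o_{\cS}$ with $j\notin\cS$.

A \emph{stage} with alphabet $\cJ$ and secret $j\in\cJ$ is a complete $\Delta$-ary tree of height $T$ with random labels. The root has the empty label. An internal node with label $(o_1,\dots,o_i)$ draws an independent uniform mask $o$, and gives its child $s\in\Z_\Delta$ the label $(o_1,\dots,o_i,o\oplus_js)$. The label of a fixed leaf consists of $T$ independent uniform masks, each shifted by a fixed amount. Hence
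\begin{equation}\label{eq:uniform}
\text{the label of each single leaf is uniform on }\cM^T\text{, whatever the secret.}
\end{equation}

Nevertheless, a network can recover the secret. Let $\alpha=\pi/(2T)$, and associate with a node labeled $(o_1,\dots,o_i)$ the vector $\bm e_{(o_1,\dots,o_i)}\otimes\bm\psi_j^{i\alpha}$. By (P3), the vector of a leaf is a fixed isometric image of its one-hot label, and a fixed contraction maps the vector of the root to $\bm e_j$. Apply Lemma \ref{lem:step} with $\theta=i\alpha$ and $p=T^2$, and take a direct sum over all values of $(o_1,\dots,o_i)$. For each level $i<T$, this gives blocks $F_1,F_2$ of total depth $2T^2+1$, independent of the secret and the masks, such that
\begin{equation}\label{eq:level}
F_2\Big(\frac1\Delta\sum_{s\in\Z_\Delta}F_1(\text{vector of child }s)\Big)=\kappa\cdot(\text{vector of the parent}),
\end{equation}
where
\begin{equation}
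\kappa=\Big(1-\frac1\Delta\Big)\cos\Big(\frac{\pi}{2T}\Big)\cos^{2T^2}\!\Big(\frac{\pi}{2T^2}\Big).
\end{equation}
By homogeneity, the stage turns the one-hot labels of its leaves into $\kappa^T\bm e_j$.

\subsubsection{Stacking the stages}
Start with a stage with alphabet $\{0,1\}$ and secret $j$. Below each of its leaves, attach an independent stage with alphabet $\cM^T$ whose secret is the label of that leaf. Continue until there are $t$ generations of stages. We call the result the \emph{label tree}. It has height $tT$, and repeated use of \eqref{eq:level} turns the one-hot labels of its leaves into $\kappa^{tT}\bm e_j$.

We claim that, for any alphabet at the root, \emph{the joint law of the labels of any fixed set of fewer than $2^t$ leaves does not depend on the root secret}. The proof is by induction on $t$. For $t=0$ the set is empty. For $t\ge1$, consider the subtrees below the leaves of the first stage. At most one of them contains $2^{t-1}$ or more leaves of the set. Given the labels of the first stage, the subtrees are independent, and by induction the labels observed in all the other subtrees have fixed laws. The law of the labels observed in the exceptional subtree depends only on its own secret, which is uniform by \eqref{eq:uniform}. This proves the claim.

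The claim extends to adaptive algorithms. Fix the random bits of an algorithm that makes fewer than $2^t$ queries. Each possible transcript is then the event that a fixed set of fewer than $2^t$ leaves carries prescribed labels. So the output of the algorithm has the same law for $j=0$ and $j=1$.

\subsubsection{Graph realization and query bounds}
Concatenate the blocks from the leaves to the root, multiplying adjacent matrices, and finally select the coordinate of the secret $1$. The number of ReLU layers is
\begin{equation}
tT(2T^2+1)\le3tT^3\le\tfrac34\lambda x^4<d .
\end{equation}
Append layers with scalar weight $1$ until there are $d-1$ convolutional layers and a readout, absorbing the last matrix of the concatenation into the layer that follows it. All weights are contractions. Call a layer \emph{branching} if it is the first layer of a block $F_2$. There are $tT$ branching layers.

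\textbf{Node-level case.}
The graph is the complete $\Delta$-ary tree of height $d-1$, and the readout is at its root. The path from the root to a leaf chooses a child at each height. Its choices at the heights $l$ for which layer $l$ is branching name a leaf of the label tree. Give the graph leaf the corresponding one-hot label as its feature, and give all internal nodes the zero feature. One feature query reveals at most one label.

Before layer $l$, every node of height at least $l$ has embedding zero. In layer $l$, a node of height $l$ therefore aggregates $\pi_l$ times the mean embedding of its children, where $\pi_l\ge\Delta/(\Delta+2)$ accounts for the parent and the self-loop. If layer $l$ is not branching, all the children have the same embedding. If it is branching, the mean commutes with the last matrix of $F_1$ and is the mean in \eqref{eq:level}. By homogeneity, the output equals $\beta j$, where $\beta=\kappa^{tT}\prod_l\pi_l$.

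For integers $p\ge2$, we have $\cos^p(\pi/(2p))\ge1-\pi^2/(8p)\ge e^{-2/p}$. Using $\Delta=12d$ and $t/T\le\lambda/32$, we obtain
\begin{equation}\label{eq:amp}
\beta\ge\Big(1-\frac1\Delta\Big)^d\Big(1-\frac2\Delta\Big)^de^{-6t/T}\ge\tfrac34\sqrt\varepsilon>2\varepsilon .
\end{equation}
No answer is within $\varepsilon$ of both possible outputs. An algorithm making fewer than $2^t$ queries thus fails with probability at least $1/2$ for one of the two secrets, and hence for some fixed feature matrix.

\textbf{Graph-level case.}
Replace each non-root node of the tree by $\nu$ copies with the same feature. For every edge not incident to the root, join all copies of its two ends. Replace the root by $\nu^2$ nodes $(i,i')$ with zero feature, and join $(i,i')$ to the $i$-th copy of each child of the root.

A copy of an internal non-root node now has $\Delta\nu$ neighbors below it, split evenly among the children, and $\nu$ neighbors above it. So $\pi_l\ge\Delta/(\Delta+2)$ still holds, and every copy of the root outputs $\beta j$ with $\beta$ satisfying \eqref{eq:amp}. The other nodes number at most $2\Delta^{d-1}\nu$, and all embeddings have norm at most one. Hence the graph-level output is $\beta j+O(\Delta^{d-1}/\nu)$. For large $\nu$, the outputs for the two secrets differ by more than $2\varepsilon$, and we conclude as before. \hfill$\square$

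\section{Conclusion}
For spectrally normalized ReLU networks with mean aggregation and unrestricted width, neighbor explosion cannot be removed, but it is much milder than layer-by-layer sampling suggests: the optimal number of queries is $\exp(d^{1/4+o(1)})$. In the upper bound, one square root comes from a sensitivity matrix that couples adjacent layers, and a second from operator splitting in the geometry of that matrix. Three questions remain. We do not know whether the logarithmic factor in the exponent is necessary. We have not determined the complexity for networks of polynomial width. Finally, the lower bound is proved for mean aggregation and does not cover the graph-level readout of the vanilla GCN.

\section{Appendix}
\subsection{Useful Lemmas}

\begin{lemma}\label{lem:solve}
Fix $\omega$, and let $\bm w,\bm g$ be as in \eqref{eq:wg}. For every $\bm a$, the equation $\bm w(\bm z)+\eta\bm g(\bm z)=\bm a$ has a unique solution. It is the fixed point of an explicit map with Lipschitz constant at most $(1-\tau\eta/8)^{1/2}$. The maps $R_\omega$ and $\bm AY_\omega$ defined by \eqref{eq:RJ} are $1$-Lipschitz.
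\end{lemma}
\begin{proof}
Each coordinate of $\Phi_\omega$ has difference quotients in $[0,1]$, so $\Psi(\bm z)=2\Phi_\omega(\bm z)-\bm z$ is $1$-Lipschitz. Put $\bm F=\bm A^2/\eta+\bm K$. After multiplication by $\bm A/\eta$, the equation reads $\bm z=(\bm I-\bm F)\Phi_\omega(\bm z)+\bm A\bm a/\eta$. Equivalently,
\begin{equation}\label{eq:inner}
(\bm I+\bm F)\bm z=(\bm I-\bm F)\Psi(\bm z)+2\bm A\bm a/\eta .
\end{equation}
By \eqref{eq:energy} and $\|\bm I+\bm F\|_2\le4/\eta$, every $\bm x$ satisfies
\begin{equation}
\|(\bm I+\bm F)\bm x\|_2^2-\|(\bm I-\bm F)\bm x\|_2^2=\frac4\eta\|\bm A\bm x\|_2^2\ge\frac{2\tau}\eta\|\bm x\|_2^2\ge\frac{\tau\eta}8\|(\bm I+\bm F)\bm x\|_2^2 .
\end{equation}
So $\bm I+\bm F$ is invertible. Its inverse commutes with $\bm I-\bm F$, and their product has squared norm at most $1-\tau\eta/8$. Banach's fixed-point theorem applied to \eqref{eq:inner} proves the first two statements.

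Let $\delta$ denote differences between the solutions for two values of $\bm a$, and write $\bm y=\Phi_\omega(\bm z)$. Since $\bm K$ is skew and the difference quotients lie in $[0,1]$,
\begin{equation}
\ip{\delta\bm w}{\delta\bm g}=\ip{\delta\bm y}{\delta\bm z-\delta\bm y}\ge0 .
\end{equation}
Hence both $\|\delta\bm w-\eta\,\delta\bm g\|_2$ and $\|\delta\bm w\|_2$ are at most $\|\delta\bm w+\eta\,\delta\bm g\|_2=\|\delta\bm a\|_2$.
\end{proof}

\begin{lemma}\label{lem:mlp}
Let $\bm M_1,\dots,\bm M_{d+1}$ be deterministic matrices of norm at most $\rho<1$. Let $R_\omega$ be $1$-Lipschitz maps that are known once the walk $\omega$ has been queried, and let $\bm a^*$ satisfy \eqref{eq:fixed}. Fix $q\in(\rho^2,1)$ and put $m=\lceil32(d+1)^2/(q-\rho^2)\rceil$. For every $N\ge0$, there is a procedure that draws $\omega$, queries at most $(4m)^N$ walks in total, and returns $\hat{\bm a}_N$ with
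\begin{equation}
\E\|\hat{\bm a}_N-\bm a^*(\omega)\|_2^2\le q^N\|R_\omega(\bm a^*)\|_{L^2}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal C=\sum_k\bm M_k\sD_k$. By the orthogonality of the $\sD_k$, its norm on $L^2$ is at most $\rho$. Summation by parts gives $\mathcal C=\sum_{k=0}^d\bm C_k\sE_k$, where $\bm C_k=\bm M_{k+1}-\bm M_k$ and $\bm M_0=\bm0$. In particular, $\|\bm C_k\|_2\le2\rho$.

To \emph{branch} from $\omega$, draw $k$ uniformly from $\{0,\dots,d\}$, keep $(v_{d-1},\dots,v_k)$, and redraw the rest of the walk to obtain $\omega'$. For every function $\bm\xi$ of the walk,
\begin{equation}\label{eq:branch}
\E\big[(d+1)\bm C_k\,\bm\xi(\omega')\,\big|\,\omega\big]=(\mathcal C\bm\xi)(\omega).
\end{equation}
If $\omega$ is distributed as the readout walk, then so is $\omega'$.

Define the estimates recursively. Let $\hat{\bm a}_0(\omega)=\bm0$ and $\bm\xi_0(\omega)=R_\omega(\bm0)$. For $i\ge1$, let $\bm\xi_i(\omega)=R_\omega(\hat{\bm a}_i(\omega))-R_\omega(\hat{\bm a}_{i-1}(\omega))$. Set
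\begin{equation}
\hat{\bm a}_N(\omega)=\sum_{i=0}^{N-1}\Big[\text{mean of }m^{N-i}\text{ samples of }(d+1)\bm C_k\,\bm\xi_i(\omega')\Big].
\end{equation}
Each sample uses its own branch $(k,\omega')$ and its own recursive calls, so all samples are independent given $\omega$.

Write $\sigma=\|R_\omega(\bm a^*)\|_{L^2}$ and $\epsilon_i^2=\E\|\hat{\bm a}_i-\bm a^*\|_2^2$. We prove $\epsilon_N^2\le q^N\sigma^2$ by induction. For $N=0$, this follows from $\|\bm a^*\|_{L^2}\le\rho\sigma$. For $N\ge1$, equation \eqref{eq:branch} and telescoping show that the conditional mean of $\hat{\bm a}_N$ given $\omega$ is $\mathcal C$ applied to the function $\omega\mapsto\E[R_\omega(\hat{\bm a}_{N-1})\mid\omega]$. By \eqref{eq:fixed} and Jensen's inequality, its squared $L^2$ distance from $\bm a^*$ is at most $\rho^2\epsilon_{N-1}^2\le\rho^2q^{N-1}\sigma^2$.

For the variance, note that $\|\bm\xi_0\|_{L^2}\le\sigma+\|\bm a^*\|_{L^2}\le2\sigma$, and that $\|\bm\xi_i\|_{L^2}\le\epsilon_i+\epsilon_{i-1}$ for $i\ge1$. So $\|\bm\xi_i\|_{L^2}^2\le4q^{i-1}\sigma^2$ for all $i<N$. Since $mq\ge2$ and $\rho^2<q$, the expected conditional variance is at most
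\begin{equation}
16\rho^2(d+1)^2q^{N-1}\sigma^2\sum_{i=0}^{N-1}(mq)^{-(N-i)}\le\frac{32(d+1)^2}{m}\,q^{N-1}\sigma^2\le(q-\rho^2)\,q^{N-1}\sigma^2 .
\end{equation}
Adding the two contributions completes the induction.

Finally, let $n_N$ count the walks used, including $\omega$. Then $n_{-1}=0$, $n_0=1$ and $n_N\le1+\sum_{i<N}m^{N-i}(n_i+n_{i-1})$. By induction, $n_N\le1+\frac23m^N(4^N-1)\le(4m)^N$.
\end{proof}

\begin{lemma}\label{lem:erase}
For every finite set $\cJ$ and integer $p\ge2$, there is a block $\R^{\cJ}\to\R$ of depth $p$ that maps every $\bm e_j$ to $\zeta_p=\cos^p(\pi/(2p))$.
\end{lemma}
\begin{proof}
Let $\vartheta=\pi/(2p)$. First map $\bm e_j$ to $\bm\psi_j^0$, using (P3). For $i=1,\dots,p$, use (P1) to map $\bm\psi_j^{(i-1)\vartheta}$ to $\bm\psi_j^{i\vartheta,-\vartheta}$, and apply ReLU. By (P2), the result is $\cos\vartheta\,\bm\psi_j^{i\vartheta}$. After $p$ steps we have $\zeta_p\bm\psi_j^{\pi/2}$. Take the inner product with the unit vector $\bm\psi_j^{\pi/2}$, which is the same for all $j$.
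\end{proof}

\begin{lemma}\label{lem:step}
Let $\theta,\alpha\ge0$ with $\theta+\alpha\le\pi/2$, and let $p\ge2$. There are blocks $F_1$ of depth $p$ and $F_2$ of depth $p+1$ such that, for all $j\in\cJ$ and $o\in\cM$,
\begin{equation}
F_2\Big(\frac1\Delta\sum_{s\in\Z_\Delta}F_1\big(\bm e_{o\oplus_js}\otimes\bm\psi_j^{\theta+\alpha}\big)\Big)=\zeta_p^2\Big(1-\frac1\Delta\Big)\cos\alpha\;\bm\psi_j^\theta .
\end{equation}
\end{lemma}
\begin{proof}
Write $\psi(\cS)$ for the entries of $\bm\psi_j^{\theta,\alpha}$, which are nonnegative by (P2). The block $F_1$ first applies the contraction of (P1) to the second factor. It then applies the isometry $\bm e_o\otimes\bm e_{\cS}\mapsto\bm e_o\otimes\bm e_{\cS}\otimes\bm e_{o_{\cS}}$. On the input $\bm e_o\otimes\bm\psi_j^{\theta+\alpha}$, fixing the last two indices of the result leaves a nonnegative multiple of $\bm e_o$. Apply the block of Lemma \ref{lem:erase}, for the set $\cM$, to each of these slices in parallel. This gives
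\begin{equation}
F_1\big(\bm e_o\otimes\bm\psi_j^{\theta+\alpha}\big)=\zeta_p\sum_{\cS\subseteq\cJ}\psi(\cS)\,\bm e_{\cS}\otimes\bm e_{o_{\cS}} .
\end{equation}

Now replace $o$ by $o\oplus_js$ and average over $s$. Slice $\cS$ of the average is $\zeta_p\psi(\cS)\,\bm e_{o_{\cS}}$ if $j\in\cS$, and $\zeta_p\psi(\cS)\,\bm1/\Delta$ otherwise.

To each slice, $F_2$ applies the projection $\bm I-\bm1\bm1^T/\Delta$, then ReLU, and then the block of Lemma \ref{lem:erase} for the set $\Z_\Delta$. The first two operations send $\bm1$ to $\bm0$ and multiply each basis vector by $1-1/\Delta$. So coordinate $\cS$ of the output is $\zeta_p^2(1-1/\Delta)\psi(\cS)$ if $j\in\cS$, and zero otherwise. By (P2), this is the stated vector.
\end{proof}

\end{document}
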